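# Robust Computation-Aware Gaussian Processes Follow a Wave Equation under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust conjugate Gaussian processes discount an outlier by inflating its noise variance. Their computation-aware version, IterRCGP, stops the linear solver early and reports the unfinished work as uncertainty. We ask what IterRCGP returns, iteration by iteration, when the noise is heavy-tailed. We answer this for the conjugate gradient policy, every bounded kernel, and symmetric noise of tail index $\alpha\in[1,2)$. With $n$ observations, the posterior mean first moves after order $n^{(2-\alpha)/(2+2\alpha)}$ iterations. It then follows a wave equation with friction $(1-\alpha)/\tau$, in a time variable $\tau$ that we determine exactly. The friction is negative for $\alpha>1$. For Cauchy noise it vanishes, and the mean after $tn^{1/4}$ iterations tends to $g-\cos(t^2\sqrt T)g$ in suitable units, where $T$ is the kernel integral operator and $g$ is the target. The covariance stays at the prior for much longer, namely $n^{1-\alpha/2}$ iterations up to logarithmic factors.

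## 1 Introduction

Gaussian process (GP) regression is costly on large datasets and sensitive to outliers. IterGP (Wenger *et al.*, 2022) addresses the cost by truncating an iterative solver and enlarging the covariance accordingly. The robust conjugate GP (RCGP, Altamirano *et al.*, 2024) addresses the outliers through data-dependent weights. IterRCGP (Anonymous, 2024; see also Sinaga *et al.*, 2025) combines the two.

The theory of this combination covers the influence of one corrupted observation and the distance to the exact RCGP. The latter bound contains an unquantified factor $\hat\rho(i)\le1$, so it does not say how many iterations are needed. Iteration counts are known for IterGP with Gaussian noise (Stankewitz and Szabo, 2024). With robust weights, however, the observations enter the matrix being inverted, and heavy tails reshape its spectrum. We therefore ask: *what does IterRCGP compute, and when, under the kind of noise for which it was designed?*

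The closest results come from other fields. Velikanov and Yarotsky (2022) give the order of the conjugate gradient (CG) loss for deterministic power-law spectra, from which our first exponent could be guessed. Damped wave equations describe momentum methods with prescribed coefficients (Su *et al.*, 2016; Berthier and Li, 2022). Eichinger *et al.* (2024) obtain Bessel limits for the orthogonal polynomials of a fixed measure, on a scale defined implicitly by the Christoffel function. We obtain the limit of the adaptive iterates themselves, for a random matrix, on an explicit iteration scale.

**Contributions.**

- We find the scaling limit of the IterRCGP posterior mean, including all constants.
- We locate the iteration at which the combined uncertainty leaves the prior, up to logarithmic factors.
- We show that the delay arises from the interaction of heavy tails, robust weights and the policy.

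## 2 Preliminaries

We observe $y_j=f(\mathbf x_j)+\epsilon_j$ for $j=1,\dots,n$ and use the prior $\mathcal{GP}(0,k)$. The kernel is measurable, has a separable reproducing kernel Hilbert space $\mathcal H$, and is normalized so that $k(\mathbf x,\mathbf x)\le1$. We write $\mathbf K=[k(\mathbf x_j,\mathbf x_l)]_{j,l}$ and $\mathbf k_{\mathbf x}=[k(\mathbf x,\mathbf x_j)]_j$.

**Robust conjugate Gaussian process.** We use the inverse multiquadric weight $w(y)=\beta(1+y^2/c^2)^{-1/2}$ recommended by Altamirano *et al.* (2024). The parameters $\beta,c$ and the nominal noise variance $\sigma^2$ are fixed. With $a=\sigma^2/(\sqrt2\beta c)$, the representer weights solve $\tilde{\mathbf K}\hat{\mathbf v}=\tilde{\mathbf y}$, where

$$\tilde{\mathbf K}=\mathbf K+\sigma^2\mathbf J_{\mathbf w}=\mathbf K+\operatorname{diag}\big(a^2(c^2+y_j^2)\big),\qquad \tilde y_j=(\mathbf y-\mathbf m_{\mathbf w})_j=y_j+\frac{2\sigma^2y_j}{c^2+y_j^2}.\tag{1}$$

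**Computation-aware posterior.** Given actions $\mathbf S_i=[\mathbf s_1,\dots,\mathbf s_i]$, let $\tilde{\mathbf C}_i=\mathbf S_i(\mathbf S_i^\top\tilde{\mathbf K}\mathbf S_i)^{-1}\mathbf S_i^\top$ and $\tilde{\mathbf v}_i=\tilde{\mathbf C}_i\tilde{\mathbf y}$. IterRCGP has mean and covariance

$$\hat\mu_i(\mathbf x)=\mathbf k_{\mathbf x}^\top\tilde{\mathbf v}_i,\qquad \hat k_i(\mathbf x,\mathbf x')=k(\mathbf x,\mathbf x')-\mathbf k_{\mathbf x}^\top\tilde{\mathbf C}_i\mathbf k_{\mathbf x'}.\tag{2}$$

Unless stated otherwise, we use the CG policy $\mathbf s_i=\tilde{\mathbf y}-\tilde{\mathbf K}\tilde{\mathbf v}_{i-1}$ in exact arithmetic. The actions then span the Krylov space $\mathcal K_i=\operatorname{span}\{\tilde{\mathbf K}^l\tilde{\mathbf y}:l<i\}$, and $\tilde{\mathbf v}_i$ is the $i$th CG iterate. The posterior is frozen once the residual vanishes.

## 3 IterRCGPs under heavy-tailed noise

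Let the inputs be i.i.d. with law $P_X$, and let $f$ be bounded and measurable. The errors are i.i.d., independent of the inputs, and have an even density satisfying

$$p(\epsilon)=\tfrac12\alpha p_0|\epsilon|^{-\alpha-1}\big(1+O(1/|\epsilon|)\big)\quad\text{as }|\epsilon|\to\infty,\qquad 1\le\alpha<2.\tag{3}$$

This covers the Student-$t$ and symmetric stable laws of index $\alpha$. Two scales appear:

$$N=p_0a^\alpha n^{1-\alpha/2},\qquad \nu=N^{1/(1+\alpha)}.\tag{4}$$

About $N$ observations receive a noise variance above $n$, which bounds the eigenvalues of $\mathbf K$. The signal therefore lies beneath many eigenvalues created by outliers.

Let $Th=\int k(\cdot,\mathbf x)h(\mathbf x)\,dP_X(\mathbf x)$. The target is the latent function shifted by the shrinkage term,

$$g(\mathbf x)=f(\mathbf x)+2\sigma^2\,\mathbb E\big[y/(c^2+y^2)\mid\mathbf x\big].$$

Define a filter and a clock by

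$$F(z)=\sum_{q\ge0}\frac{(-z^2/4)^q}{q!\,(1-\alpha/2)_q}=\Gamma(1-\tfrac\alpha2)\Big(\frac z2\Big)^{\alpha/2}J_{-\alpha/2}(z),\tag{5}$$

$$\tau(t)=\frac{2\alpha}{1+\alpha}\,\gamma^{1/\alpha}\,t^{1+1/\alpha},\qquad\gamma=\frac2\pi\int_0^{\pi/2}\cos^\alpha\theta\,d\theta.\tag{6}$$

Here $(\cdot)_q$ is the rising factorial and $J$ is the Bessel function. Finally, set

$$\bar\mu(\tau)=g-F(\tau\sqrt T)\,g.$$

This is a power series in $\tau^2$ with coefficients in $\mathcal H$. It vanishes at $\tau=0$ and solves

$$\bar\mu''+\frac{1-\alpha}{\tau}\,\bar\mu'+T(\bar\mu-g)=0.\tag{7}$$

## 4 Theoretical results

We describe three things in turn:

- the path of the posterior mean (Proposition 1 and Corollary 2);
- the threshold for the combined uncertainty (Proposition 3);
- neighbouring settings without a delay (Proposition 4).

Limits are in probability as $n\to\infty$.

**Proposition 1.** *(Wave limit of the posterior mean)*
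For every $t_0<\infty$,

$$\sup_{0\le t\le t_0}\big\|\hat\mu_{\lfloor t\nu\rfloor}-\bar\mu(\tau(t))\big\|_{\mathcal H}\to0.\tag{8}$$

In particular, $o(\nu)$ iterations leave the mean at the prior mean. Equation (7) is the equation of Su *et al.* (2016) for Nesterov's method, with the friction constant $3$ replaced by $1-\alpha\le0$. Its oscillations do not die out.

**Corollary 2.** *(Recurrence and overshoot)*

(a) For standard Cauchy noise,

$$\hat\mu_{\lfloor tn^{1/4}\rfloor}\to g-\cos\big(a^{-1}t^2\sqrt T\big)g\quad\text{in }\mathcal H.\tag{9}$$

As $t\to\infty$, this limit returns arbitrarily close to the prior mean in $L^2(P_X)$.

(b) If $1<\alpha<2$ and $Tg\ne0$, then $\max_i\|\hat\mu_i\|_{L^2(P_X)}\to\infty$.

The covariance moves on the longer scale $N=\nu^{1+\alpha}$.

**Proposition 3.** *(Threshold for the combined uncertainty)*

(a) If $i\le N/\log^4n$, then $\hat k_i(\mathbf x,\mathbf x')\to k(\mathbf x,\mathbf x')$ for all $\mathbf x,\mathbf x'$.

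(b) Let $i\ge N\log^2n$. Let $\kappa>0$ be an eigenvalue of $T$ whose eigenspace is not orthogonal to $g$, and let $\psi$ be the $L^2(P_X)$-normalized projection of $g$ onto it. Let $\hat\kappa_i=\iint\hat k_i\,(\psi\otimes\psi)\,dP_X\,dP_X$ be the posterior variance along $\psi$, whose prior value is $\kappa$. If $\alpha>1$, then $\hat\kappa_i\to0$. If $\alpha=1$, then $\kappa-\hat\kappa_i$ is bounded away from zero in probability.

On the scale $\nu$, the limiting posterior is thus $\mathcal{GP}(\bar\mu(\tau(t)),k)$: the prior, translated by a wave. Under Cauchy noise the mean starts to move at iteration $n^{1/4}$, and the variance near iteration $n^{1/2}$.

**Proposition 4.** *(Settings without a delay)*
Consider any of the following:

- IterRCGP with the CG policy and symmetric noise of finite variance;
- IterGP with the CG policy and noise (3) with $\alpha>1$;
- IterRCGP with the diagonally preconditioned action $\mathbf s_1=\mathbf J_{\mathbf w}^{-1}\tilde{\mathbf y}$ and arbitrary i.i.d. noise.

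Let $\bar s(\mathbf x)=\mathbb E[(\mathbf s_1)_j\mid\mathbf x_j=\mathbf x]$ and suppose $T\bar s\ne0$. Then a single iteration gives

$$k(\mathbf x,\mathbf x)-\hat k_1(\mathbf x,\mathbf x)\to(T\bar s)(\mathbf x)^2/\|T\bar s\|_{\mathcal H}^2.\tag{10}$$

## 5 Conclusion

Robust weights turn the least informative observations into the largest eigenvalues of the linear system, and CG attends to those first. Under infinite variance this costs polynomially many iterations. On the way, the mean oscillates according to an explicit law while the covariance stays at the prior. The initial delay is avoided by classical diagonal preconditioning, so our results are an argument for always using it with IterRCGP.

We have not treated $\alpha<1$, learned hyperparameters or rounding errors. Proposition 3 leaves a logarithmic gap, and for $\alpha=1$ it does not determine how much variance is removed.

## A Proof of Proposition 1

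We first identify CG with a vibrating string and find the limit of that string. We then convert position on the string into an iteration number, and finally pass to the posterior mean.

The positive constants $C,c'$ may change between occurrences and never depend on $n$. "With high probability" means with probability tending to one. Spaces are complexified when needed.

**Rescaling.** Put

$$\Phi h=n^{-1/2}(h(\mathbf x_j))_j,\qquad d_j=a^2(c^2+y_j^2)/n,\qquad \mathbf D=\operatorname{diag}(d_j),$$

$$\mathbf A=\tilde{\mathbf K}/n=\mathbf D+\Phi\Phi^*,\qquad\mathbf b=\tilde{\mathbf y}/\sqrt n.$$

The CG iterates $\mathbf v_i$ for $\mathbf A\mathbf v=\mathbf b$ satisfy $\hat\mu_i=\Phi^*\mathbf v_i$. Let $\rho$ be the spectral measure defined by $\int\chi\,d\rho=N^{-1}\mathbf b^\top\chi(\mathbf A)\mathbf b$. We have $N\le C\sqrt n$ and

$$\operatorname{Tr}\Phi\Phi^*\le1,\quad\|\Phi^*\mathbf s\|\le\|\mathbf s\|_{\mathbf A},\quad b_j^2\le Cd_j,\quad\Pr(d_j>\lambda\mid\mathbf x_j)\le C\tfrac Nn\lambda^{-\alpha/2}.\tag{S1}$$

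Fix $\delta>0$. On $d_j\ge\delta$ we have $b_j^2=a^{-2}d_j(1+O(1/n))$. On the same range, (3) shows that the conditional density of $u_j=\sqrt{d_j}$ is, uniformly in $\mathbf x_j$,

$$\tfrac Nn\,\alpha u^{-\alpha-1}\big(1+O(n^{-1/2})\big).\tag{S2}$$

**Lemma 5.** Let $\chi$ be a bounded measurable function on $[0,\infty)$, and let $\delta>0$. For large $n$,

$$\mathbb E\|\Phi^*\chi(\mathbf D)\mathbf b-\chi(0)Tg\|\le C\sup_{d\le\delta}|\chi(d)-\chi(0)|+C_\delta n^{-\alpha/2}\sup|\chi|+C\big(\mathbb E\,d_1|\chi(d_1)|^2\big)^{1/2},$$

$$\mathbb E\|\Phi^*\chi(\mathbf D)\Phi-\chi(0)T\|\le\sup_{\mathbf x}\big|\mathbb E[\chi(d_1)-\chi(0)\mid\mathbf x_1=\mathbf x]\big|+\big(\mathbb E|\chi(d_1)|^2/n\big)^{1/2}.$$

*Proof:* Both random quantities are i.i.d. averages, in $\mathcal H$ and in the Hilbert–Schmidt operators respectively. The last terms bound their standard deviations. The bias bound in the second line is immediate.

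For the first line, note that $\tilde y$ is odd in $y$ and $d$ is even. Hence $\mathbb E[\tilde y\chi(d)\mid\mathbf x]$ is the integral of $\chi(d(y))$ against the signed measure

$$\tilde y\,\big[p(y-f(\mathbf x))-p(y+f(\mathbf x))\big]dy\quad\text{on }(0,\infty).$$

By (3), this measure has bounded total variation, and variation $O(Y^{-\alpha})$ on $(Y,\infty)$. Its total mass is $\lim_{Y\to\infty}\mathbb E[\tilde y\mathbf 1_{|y|\le Y}\mid\mathbf x]=g(\mathbf x)$. Splitting the integral at $d=\delta$ proves the bound. ∎

For $z$ with real part $\lambda$ and imaginary part $\eta$, define

$$\Psi(z)=\Phi^*(\mathbf D-z)^{-1}\mathbf b,\qquad B(z)=\Phi^*(\mathbf D-z)^{-1}\Phi,$$

$$S(\lambda,\eta)=\|(\mathbf D-z)^{-1}\mathbf b\|^2,\qquad\tilde S(\lambda,\eta)=\|(\mathbf A-z)^{-1}\mathbf b\|^2.$$

**Lemma 6.** Let $\lambda\ge\delta$ and $0<\eta\le\lambda$, with $\delta>0$ fixed.

(a) $\mathbb ES(\lambda,\eta)\asymp N\lambda^{-\alpha/2}/\eta$. Moreover, $S$ is within a factor $2$ of its mean, except with probability $2\exp(-c'N\eta\lambda^{-1-\alpha/2})$. The same holds with $d_j$ in place of $b_j^2$.

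(b) If $\|\Psi(z)\|\le\eta\sqrt S/2$, then $S/4\le\tilde S\le9S/4$. The condition always holds when $\eta\ge2$.

(c) For $L\ge1$,

$$N\eta^{-2}\rho([\lambda-L\eta,\lambda+L\eta])\ge\tilde S(\lambda,\eta)-2\tilde S(\lambda,L\eta).\tag{S3}$$

Consequently there is a constant $L_0$ with the following property. If $L_0\eta\le\lambda$ and the conclusions of (a) and (b) hold at heights $\eta$ and $L_0\eta$, then

$$\rho([\lambda-L_0\eta,\lambda+L_0\eta])\ge c'\eta\lambda^{-\alpha/2}.$$

*Proof:* (a) By (S2), the range $d_j\in[\lambda/2,2\lambda]$ contributes the stated order to the mean. By (S1), the rest contributes $O(N\lambda^{-1-\alpha/2})$. The summands of $S$ are independent and at most $C\lambda/\eta^2$, so Chernoff's bound applies.

(b) The resolvent identity gives $(\mathbf A-z)^{-1}\mathbf b=(\mathbf D-z)^{-1}\mathbf b-(\mathbf A-z)^{-1}\Phi\Psi(z)$. Thus $|\sqrt{\tilde S}-\sqrt S|\le\|\Psi\|/\eta$. Also $\|\Psi\|\le\sqrt S$.

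(c) Integrate the inequality $(r^2+\eta^2)^{-1}\le\eta^{-2}\mathbf 1_{|r|\le L\eta}+2(r^2+L^2\eta^2)^{-1}$, where $r$ is the distance to $\lambda$. ∎

**The solver as a string.** A *string* is a nondecreasing right-continuous function $M:[0,\infty)\to[0,\infty]$, with $M(0-)=0$. On $\{M<\infty\}$ define

$$(\mathcal V\chi)(\xi)=\int_{[0,\xi]}(\xi-\xi')\chi(\xi')\,dM(\xi'),\qquad\varphi(\cdot,\lambda)=\sum_{q\ge0}(-\lambda)^q\mathcal V^q1.$$

The function $\varphi$ is the unique solution of $\varphi=1-\lambda\mathcal V\varphi$. The kernel of $\mathcal V$ vanishes on the diagonal, so in the uniform norm on $[0,X]$,

$$\|\mathcal V^q\|\le(XM(X))^q/q!.\tag{S4}$$

The *characteristic function* of $M$ is $H_M(s)=\int_{\{M<\infty\}}\varphi(\xi,-s)^{-2}d\xi$ for $s>0$. We use the continuity theorem of Kasahara (1975): *if $H_{M_n}(s)\to H_M(s)$ for every $s>0$, then $M_n\to M$ at all continuity points of $M$.*

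The following construction restates the classical link between CG and continued fractions (Hestenes and Stiefel, 1952). Write the residuals as $\mathbf r_l=\mathbf b-\mathbf A\mathbf v_l=R_l(\mathbf A)\mathbf b$, and set

$$m_l=N/\|\mathbf r_l\|^2,\qquad\xi_l=\mathbf b^\top\mathbf v_l/N=\|\mathbf v_l\|_{\mathbf A}^2/N.$$

Let $M_n$ have mass $m_l$ at $\xi_l$, with infinite mass at the terminating index. Denote its operator and solution by $\mathcal V_n$ and $\varphi_n$. Before termination, the polynomials $\sqrt{m_l}R_l$ are orthonormal for $\rho$.

The CG search direction is proportional to $\sum_{q\le l}m_q\mathbf r_q$, whose inner product with $\mathbf b$ is $N$. Therefore

$$\mathbf v_{l+1}-\mathbf v_l=(\xi_{l+1}-\xi_l)\sum_{q\le l}m_q\mathbf r_q.$$

So the piecewise linear path with $\mathbf v(\xi_l)=\mathbf v_l$ satisfies

$$\mathbf v=\mathcal V_n(\mathbf b-\mathbf A\mathbf v),\tag{S5}$$

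and $\varphi_n(\cdot,\lambda)$ linearly interpolates the values $R_l(\lambda)$. Induction on $l$ gives

$$R_l(\lambda)R_{l+1}(-s)-R_{l+1}(\lambda)R_l(-s)=(\xi_{l+1}-\xi_l)(\lambda+s)\sum_{q\le l}m_qR_q(\lambda)R_q(-s).$$

Divide by $(\lambda+s)R_l(-s)R_{l+1}(-s)$ and integrate against $\rho$. The right side becomes $\int_{\xi_l}^{\xi_{l+1}}\varphi_n(\xi,-s)^{-2}d\xi$, and the left side telescopes in $l$. Hence $H_{M_n}(s)=\int(\lambda+s)^{-1}d\rho$.

**Lemma 7.** There are constants $c_0,c_1>0$ such that, with $M(\xi)=c_0\xi^{2/\alpha-1}$ and $\vartheta(\xi)=c_1\xi^{1/\alpha}$, the following hold locally uniformly in probability:

$$M_n\to M,\qquad\mathcal V_n^q1\to\frac{(\vartheta^2/4)^q}{q!(1-\alpha/2)_q},\qquad\varphi_n(\xi,\lambda)\to F(\vartheta(\xi)\sqrt\lambda).$$

*Proof:* Since $B(-s)\succeq0$, Woodbury's identity shows that $NH_{M_n}(s)$ differs from $\sum_jb_j^2/(d_j+s)$ by at most $\|\Psi(-s)\|^2$. This is $O_P(1)$ by Lemma 5. The sum has independent bounded terms and variance $O(N)$. By (S1) and (S2),

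$$H_{M_n}(s)\to a^{-2}\int_0^\infty\frac{\alpha u^{1-\alpha}}{u^2+s}\,du=\text{const}\cdot s^{-\alpha/2}.\tag{S6}$$

For the string $M$, integrating powers gives the stated formula for $\mathcal V^q1$, with $c_1^2=\alpha(2-\alpha)c_0$. Thus $\varphi=F(\vartheta\sqrt\lambda)$, and a change of variables gives $H_M(s)=\text{const}\cdot(c_0s)^{-\alpha/2}$. Choose $c_0$ to match (S6).

Every subsequence has a further subsequence along which (S6) holds almost surely for rational $s$, and hence for all $s$ by monotonicity. Kasahara's theorem gives $M_n\to M$, locally uniformly because $M$ is continuous. The other two limits follow by induction on $q$ and (S4). ∎

**The iteration clock.** We next prove that

$$\sup_{t\le t_0}\big|\vartheta(\xi_{\lfloor t\nu\rfloor})-\tau(t)\big|\to0.\tag{S7}$$

We discretize a limiting zero distribution and absorb the errors with a rapidly decreasing polynomial, a standard strategy (see Danka and Totik, 2018). The distribution is a mixture of arcsine laws, as in Kuijlaars and Van Assche (1999), constrained by the eigenvalue density, as in Beckermann and Kuijlaars (2001).

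Fix $t>0$, and put

$$e(l)=(N/(\gamma l))^{1/\alpha},\qquad E=e(t\nu)=(\gamma t)^{-1/\alpha}\nu,\qquad\hat u=\min(u,\nu).$$

Let $\zeta$ be the image of $\frac2\pi\,dl\,d\theta$ on $(0,t\nu)\times(0,\pi/2)$ under the map $(l,\theta)\mapsto e(l)\cos\theta$. It has mass $t\nu$. If $l$ ranged over $(0,\infty)$, the mass of $(u,\infty)$ would be $Nu^{-\alpha}$. So the density satisfies

$$\zeta'(u)\le\alpha Nu^{-\alpha-1},\quad\text{with equality for }u\ge E.\tag{S8}$$

The density is also bounded by a constant. For $u\ge E/2$ this follows from (S8). For $u\le E/2$ it is at most $\int_0^{t\nu}2\,dl/e(l)=\tau(t)$.

Let $U(\lambda)=\int\log|1-\lambda/\omega^2|\,d\zeta(\omega)$. The potential of the arcsine law gives

$$U(u^2)=2\int_0^{t\nu}\operatorname{arcosh}\max\Big(1,\frac u{e(l)}\Big)dl,\qquad U(-s)=2\int_0^{t\nu}\operatorname{arsinh}\frac{\sqrt s}{e(l)}\,dl\to\tau(t)\sqrt s.\tag{S9}$$

In particular, $U\ge0$, and $U=0$ on $[0,E^2]$.

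Call a finite multiset $Z\subset[2,n]$ *admissible* if its discrepancy $\Delta(u)=\#(Z\cap[0,u])-\zeta([0,u])$ satisfies $|\Delta(u)|\le C\hat u^{2/3}$ for all $u>0$. Call it *separated* if every $u\in Z$ is at distance at least $u^{-2}$ from the other elements.

**Lemma 8.** With high probability, both statements below hold.

(a) Some admissible multiset contains $\sqrt\lambda$ for every eigenvalue $\lambda>E^2$ of $\mathbf A$.

(b) There is a family of intervals $I$ such that every choice of points $u_I^2\in I$ gives an admissible separated set $\{u_I\}$ with $\rho(I)\ge u_I^{-4}$.

*Proof:* Call $u$ a quantile if $\zeta([0,u])$ is an integer. Quantiles are at least $c'$ apart. By (S1), $\max_ju_j\le n/2$ with high probability.

(a) By Weyl's inequality, the number of eigenvalues above $u^2$ lies between $\#\{d_j>u^2\}$ and $\#\{d_j>u^2-1\}$. Both counts equal $Nu^{-\alpha}+O(\nu^{0.6})$, uniformly in $u\ge E$. This follows from (S2), Bernstein's inequality at $O(\nu)$ points, and monotonicity. Add the quantiles in $[2,E]$ and use (S8).

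(b) *Dense range.* Let $u_0$ be a large constant. For each quantile $u\in[u_0,\nu^{0.9}-1]$, take

$$I=[u^2-L_0u^{0.9},\,u^2+L_0u^{0.9}].$$

Apply Lemma 6 with $\lambda=u^2$ and $\eta=u^{0.9}\ge2$. Here $N\eta\lambda^{-1-\alpha/2}\ge\nu^{0.1}$, so a union bound gives $\rho(I)\ge c'u^{0.9-\alpha}$ for all these intervals. Moreover $|u_I-u|\le L_0u^{-0.1}$, which is much smaller than the spacing of the quantiles.

*Sparse range.* Retain each index $j$ with $u_j\ge\nu^{0.9}$ independently, with probability $\zeta'(u_j)/(\alpha Nu_j^{-\alpha-1})$. This is at most $1$ by (S8). As in (a), the number retained in $[\nu^{0.9},u]$ equals the $\zeta$-mass of that interval up to $O(\nu^{0.6})$, uniformly in $u$.

Now discard $j$ unless

$$\sum_{l\ne j}\frac{b_l^2}{(d_l-d_j)^2+1}\le\nu^{-0.1}b_j^2.\tag{S10}$$

Given $y_j$, Lemma 6(a) bounds the mean of the left side by $CNd_j^{-\alpha/2}\le C\nu^{-0.6}b_j^2$. So the expected number of discarded indices is $O(\nu^{0.5})$, and with high probability the number is at most $\nu^{0.6}$.

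For each remaining index, take $I=[d_j-10,d_j+10]$. By (S10), no other $d_l$ lies within $100$ of $d_j$ for large $n$, which gives separation. Lemma 6(b) and (S3), with $\eta=2$ and $L=5$, give

$$\tfrac N4\rho(I)\ge b_j^2\Big(\tfrac1{16}-\tfrac92\big(\tfrac1{100}+\nu^{-0.1}\big)\Big).$$

Thus $\rho(I)\ge1/N\ge u_I^{-4}$ for large $n$.

The discrepancy is $O(1)$ in the dense range and $O(\nu^{0.6})=O(\hat u^{2/3})$ in the sparse range, so the set is admissible. ∎

**Lemma 9.** Let $Z$ be admissible, and let $\Omega(\lambda)=\prod_{\omega\in Z}(1-\lambda/\omega^2)$. Then

$$\begin{aligned}
|\log\Omega(-s)-U(-s)|&\le Cs^{1/3}&&\text{for }s\ge1,\\
\log|\Omega(u^2)|&\le U(u^2)+C\hat u^{3/4}&&\text{for }0\le u\le n,\\
\log|u^2\Omega'(u^2)|&\ge U(u^2)-C\hat u^{3/4}&&\text{for }u\in Z,\text{ if }Z\text{ is separated.}
\end{aligned}$$

*Proof:* We have $\log|\Omega(\lambda)|-U(\lambda)=\int\log|1-\lambda/\omega^2|\,d\Delta(\omega)$. For $\lambda=-s$, integration by parts bounds its absolute value by $C\int_0^\infty\omega^{-1/3}s/(\omega^2+s)\,d\omega=Cs^{1/3}$.

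For $u<2$ we have $|\Omega(u^2)|\le1$. For $u\ge2$, integrate by parts on $|\omega-u|>1$. The boundary terms and the integral

$$\int_{|\omega-u|>1}|\Delta(\omega)|\frac{2u^2}{\omega|\omega^2-u^2|}\,d\omega$$

are all $O(\hat u^{2/3}\log u)$.

On $|\omega-u|\le1$, the measure $\zeta$ contributes $O(\log u)$, and there are $O(\hat u^{2/3})$ nodes. Each node contributes at most $\log3$. Under separation, each node other than $u$ contributes at least $-C\log u$.

To conclude, note that $|u^2\Omega'(u^2)|$ is the product with the node $u$ omitted, and that $\log u\le C\log\hat u$ on $[2,n]$. ∎

**Lemma 10.** For fixed $0<\delta\le t/6$, there is a polynomial $V$ of degree at most $\delta\nu$ such that $V(-s)\ge1$ for $s\ge0$, and

$$\log|V(u^2)|\le U(u^2)+C-c'\hat u^{4/5}\quad\text{for }u\ge0.$$

*Proof:* We adapt the product construction of Ingham (1934). With $u=2E\sin\theta$, let

$$W_m(u^2)=\frac{\sin((2m+1)\theta)}{(2m+1)\sin\theta}.$$

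This is a polynomial of degree $m$ with positive zeros and $W_m(0)=1$. Let $V$ be the product of the $W_m$ with $m=\lfloor Eq^{-5/4}\rfloor$, over all $q\ge q_0$. For a large constant $q_0$, its degree is at most $\delta\nu$.

For $u\le2E$, the $q$th factor has modulus at most $\min(1,2q^{5/4}/u)$. This is at most $1/3$ when $q\le(u/6)^{4/5}$, which proves the bound on this range.

For $u\ge2E$, the extremal property of Chebyshev polynomials gives $\log|V(u^2)|\le2\delta\nu\operatorname{arcosh}(u/(2E))$. Restricting (S9) to $e(l)\le3E/2$ gives $U(u^2)\ge\frac23t\nu\operatorname{arcosh}(2u/(3E))$. The second quantity exceeds the first by at least $c'\nu$. ∎

*Proof of (S7):* For $s\ge1$, consider the following nondecreasing function of $i$:

$$\Lambda(i,s)=\sup\Big\{\log|P(-s)|:\deg P\le i,\ \int P^2d\rho\le1\Big\}.$$

Below, $C$ does not depend on $s$, and the bounds hold with high probability for each fixed $s$.

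*Lower bound.* Take $Z$ from Lemma 8(a) and let $P=\Omega V$. Its degree is at most $(t+2\delta)\nu$. It vanishes on the spectrum above $E^2$. On $[0,E^2]$, Lemmas 9 and 10 give $P(\lambda)^2\le C/(1+\lambda)$. So $\int P^2d\rho\le C$ by (S6), and

$$\Lambda((t+2\delta)\nu,s)\ge\tau(t)\sqrt s-Cs^{1/3}.\tag{S11}$$

*Upper bound.* Let $\deg P\le(t-2\delta)\nu$ and $\int P^2d\rho\le1$. In each interval of Lemma 8(b), choose $u_I^2$ to minimize $|P|$, so that $|P(u_I^2)|\le u_I^2$. The resulting set $Z$ has more than $\deg(PV)$ points. Lagrange interpolation of $PV$ gives

$$|P(-s)|\le\Omega(-s)\sum_{u\in Z}\frac{|P(u^2)V(u^2)|}{|u^2\Omega'(u^2)|}\le C\,\Omega(-s)\sum_{u\in Z}u^2e^{C\hat u^{3/4}-c'\hat u^{4/5}}.$$

The last sum is bounded, because $u\le\hat u^C$ and $\#(Z\cap[0,u])\le C\hat u$. Hence

$$\Lambda((t-2\delta)\nu,s)\le\tau(t)\sqrt s+Cs^{1/3}.\tag{S12}$$

*Comparison.* Fix $\xi>0$ and let $i(\xi)=\max\{l:\xi_l\le\xi\}$. By orthonormality and Lemma 7,

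$$e^{2\Lambda(i(\xi),s)}=\sum_{l\le i(\xi)}m_lR_l(-s)^2\to\int_0^\xi F\big(\vartheta(\xi')\sqrt{-s}\big)^2dM(\xi').$$

Since $\log F(\sqrt{-s})\sim\sqrt s$, the limit equals $\exp((2\vartheta(\xi)+o(1))\sqrt s)$ as $s\to\infty$.

Choose $s$ large. If $\tau(t)>\vartheta(\xi)$, then (S11) forces $i(\xi)<(t+2\delta)\nu$ with high probability. If $\tau(t)<\vartheta(\xi)$, then (S12) forces $i(\xi)>(t-2\delta)\nu$. As $t$ and $\delta$ are arbitrary, $i(\xi)/\nu\to\tau^{-1}(\vartheta(\xi))$. Inverting these monotone functions, whose limit is continuous and strictly increasing, gives (S7). ∎

**The posterior mean.** Fix $X$ with $\vartheta(X)>\tau(t_0)$, and let $\mu(\xi)=\Phi^*\mathbf v(\xi)$ on $[0,X]$. For $L\ge1$, let $\Pi$ be the projection onto the coordinates with $d_j\le L$. With high probability there are at most $2N$ other coordinates. By convexity, $\|\mathbf v(\xi)\|_{\mathbf A}^2\le NX$. Cauchy–Schwarz and $N\le C\sqrt n$ then give

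$$\|\Phi^*(I-\Pi)\mathbf v\|\le n^{-1/2}\sum_{d_j>L}|v_j|\le n^{-1/2}(2N/L)^{1/2}(NX)^{1/2}\le CL^{-1/2},$$

with $C$ independent of $L$.

Next, (S5) gives $\Pi\mathbf v=\sum_{q\ge0}(-\mathbf D)^q\Pi\,\mathcal V_n^{q+1}(\mathbf b-\Phi\mu)$. With $\chi_q(d)=d^q\mathbf 1_{d\le L}$, this yields

$$\Phi^*\Pi\mathbf v=\sum_{q\ge0}(-1)^q\,\mathcal V_n^{q+1}\big(\Phi^*\chi_q(\mathbf D)\mathbf b-\Phi^*\chi_q(\mathbf D)\Phi\,\mu\big).$$

By Lemma 5, the coefficients $\Phi^*\chi_q(\mathbf D)\mathbf b$ and $\Phi^*\chi_q(\mathbf D)\Phi$ tend to $Tg$ and $T$ for $q=0$, and to zero for $q\ge1$. Their expected norms are at most $C_LL^q$, so (S4) justifies termwise limits. Therefore, in the uniform norm on $[0,X]$,

$$\mu=\mathcal V_n(Tg-T\mu)+\mathcal E,\qquad\|\mathcal E\|\le CL^{-1/2}+o_P(1)(1+\|\mu\|).$$

By (S4), $\|(I+T\mathcal V_n)^{-1}\|\le e^{XM_n(X)}$. It follows that $\|\mu\|=O_P(1)$, and that $\mu$ is within $CL^{-1/2}+o_P(1)$ of

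$$\sum_{q\ge0}(\mathcal V_n^{q+1}1)(-T)^qTg.$$

By Lemma 7, this series tends uniformly to $\bar\mu(\vartheta(\xi))$. Let $L\to\infty$. Since $\hat\mu_i=\mu(\xi_i)$, the claim (8) follows from (S7). ∎

**Proof of Corollary 2.** For standard Cauchy noise, $F=\cos$ and $p_0=\gamma=2/\pi$. Hence $\tau(i/\nu)=i^2/(a\sqrt n)$, which gives (9). For recurrence, truncate the eigenfunction expansion of $g$ in $L^2(P_X)$ and apply Dirichlet's simultaneous approximation theorem to the finitely many remaining frequencies.

For $\alpha>1$, the function $F(z)$ oscillates with amplitude of order $z^{(\alpha-1)/2}$. If $Tg\ne0$, some eigenfunction coefficient of $\bar\mu(\tau)$ is therefore unbounded in $\tau$. Apply (8), noting that $\|\cdot\|_{L^2(P_X)}\le\|\cdot\|_{\mathcal H}$. ∎

## B Proof of Proposition 3

**Reduction.** Let $\mathcal C_i=n\Phi^*\tilde{\mathbf C}_i\Phi$, an operator on $\mathcal H$. Then $(k-\hat k_i)(\mathbf x,\mathbf x')=\langle k(\cdot,\mathbf x),\mathcal C_ik(\cdot,\mathbf x')\rangle$, and

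$$\langle h,\mathcal C_ih\rangle=\sup_{0\ne\mathbf s\in\mathcal K_i}\frac{|\langle h,\Phi^*\mathbf s\rangle|^2}{\|\mathbf s\|_{\mathbf A}^2}.\tag{S13}$$

Allowing complex $\mathbf s$ does not change the supremum. Thus $0\preceq\mathcal C_i\preceq I$, and $\mathcal C_i$ increases with $i$.

Let $z$ have a fixed real part $\kappa>0$ and imaginary part $\eta\in[n^{-1/2},\kappa]$. We claim that

$$\|B(z)+T/z\|=O_P(n^{-1/2}).\tag{S14}$$

Apply Lemma 5 to $\chi(d)=1/(d-z)$. We have $\mathbb E|\chi(d_1)|^2\le C+CN/(n\eta)\le C$. For the bias, $\chi(d)-\chi(0)=d/(z(d-z))$. Outside $[\kappa/2,3\kappa/2]$, this contributes $O(N/n)$ by (S1). Inside, the leading term of (S2) contributes $N/n$ times the Cauchy integral of a fixed smooth function, which is bounded. The error term of (S2) contributes $O(Nn^{-3/2}\log n)$. Since $N/n=O(n^{-1/2})$, this proves (S14).

**Proof of (a).** The operator $T$ is trace class on $\mathcal H$, so its eigenvectors span a dense subspace. Since $\|\mathcal C_i\|\le1$, it suffices to show $\langle h,\mathcal C_ih\rangle\to0$ when $Th=\kappa h$ and $\|h\|=1$. If $\kappa=0$, then $\Phi h=0$ almost surely. So let $\kappa>0$, and take

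$$i=\lfloor N/\log^4n\rfloor,\qquad\eta=\log^3n/N.$$

*Local spectral mass.* Let $z$ have real part in $[\kappa/2,3\kappa/2]$ and imaginary part $\eta$ or $L_0\eta$. Then

$$\|\Psi(z)\|\le n^{-1/2}\sum_j|b_j|/|d_j-z|.$$

The terms on the right are independent and bounded by a constant. By (S1), (S2) and $\alpha\ge1$, their sum has mean $O(\log n)$. Chernoff's bound gives $\|\Psi(z)\|\le C\log n$, except with probability $n^{-2}$. By Lemma 6(a), $\eta\sqrt S\asymp\log^{3/2}n$, except with probability $2e^{-c'\log^3n}$.

So all parts of Lemma 6 apply simultaneously on a grid of spacing $\eta$ containing $\kappa$. With high probability,

$$\tilde S(\kappa,\eta)\le CN/\eta,\qquad\rho(I)\ge c'|I|\ \text{ for all intervals }I\subset[\kappa/2,3\kappa/2]\text{ with }|I|\ge C\eta.\tag{S15}$$

*Krylov vectors do not concentrate near $\kappa$.* Let $\mathbf s=Q(\mathbf A)\mathbf b$, with $Q$ real and $\deg Q<i$. Put $\omega=2(\lambda-\kappa)/\kappa$ and $\tilde Q=(1-\omega^2)^iQ$. Let $Q_*$ be the maximum of $|\tilde Q|$ on $|\omega|\le1$. Chebyshev's growth bound gives

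$$\max_{|\omega|\le1}|Q|\le4^i\max_{|\omega|\le1/2}|Q|\le(16/3)^iQ_*.$$

Hence $Q_*$ is attained in $|\omega|\le0.95$. By Bernstein's inequality for derivatives of polynomials, $|Q|\ge|\tilde Q|\ge Q_*/2$ on an interval of length $c'/i$. Since $i\eta\to0$, (S15) gives $Q_*^2\le Ci\|\mathbf s\|_{\mathbf A}^2/N$. Also $|Q|\le2Q_*$ for $|\omega|\le1/(2\sqrt i)$.

From now on, $z$ has real part $\kappa$ and imaginary part $\eta$. Splitting the spectral integral at $|\omega|=1/(2\sqrt i)$ yields

$$\eta^2\|(\mathbf A-z)^{-1}\mathbf s\|_{\mathbf A}^2\le CQ_*^2\eta^2\tilde S(\kappa,\eta)+Ci\eta^2\|\mathbf s\|_{\mathbf A}^2\le Ci\eta\,\|\mathbf s\|_{\mathbf A}^2.\tag{S16}$$

*The signal does concentrate near $\kappa$.* Let $\mathbf q=(\mathbf D-z)^{-1}\Phi h$ and $h'=(I+B(z))h$. Then $(\mathbf A-z)\mathbf q=\Phi h'$, and therefore

$$\Phi h=\mathbf D\mathbf q-z(\mathbf A-z)^{-1}\Phi h'.$$

By (S14), $\|h'\|=O_P(\eta)$. By Lemma 6(a),

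$$\|\mathbf D^{1/2}\mathbf q\|^2\le n^{-1}\sum_jd_j/|d_j-z|^2=O_P(N/(n\eta))=o_P(1).$$

Using (S1) and (S16), we obtain, uniformly in $\mathbf s\in\mathcal K_i$,

$$|\mathbf s^\top\Phi h|\le o_P(1)\|\mathbf s\|_{\mathbf A}+O_P(\eta)\|(\mathbf A-z)^{-1}\mathbf s\|_{\mathbf A}=o_P(1)\|\mathbf s\|_{\mathbf A}.$$

Now (S13) proves (a). ∎

**Proof of (b).** Let $h=\sqrt\kappa\,\psi$, a unit vector in $\mathcal H$. Then $\hat\kappa_i=\kappa(1-\langle h,\mathcal C_ih\rangle)$. The projection of $Tg$ onto the $\kappa$-eigenspace is $g_\kappa h$ for some $g_\kappa>0$.

Take any sequence $L_n\to\infty$ with $L_n\le\log n$. Let $z$ have real part $\kappa$ and imaginary part $\eta=L_n/\sqrt n$. Put $\mathbf s=(\mathbf A-z)^{-1}\mathbf b$ and $G=\Phi^*\mathbf s$. Then

$$\mathbf s=(\mathbf D-z)^{-1}(\mathbf b-\Phi G),\qquad(I+B(z))G=\Psi(z).$$

Lemmas 5 and 6(a) give $\Psi(z)=-Tg/z+o_P(1)$. Together with (S14), this gives

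$$(T-z)G=Tg+o_P(1)+O_P(n^{-1/2})\|G\|.$$

Since $\|(T-z)^{-1}\|\le1/\eta$, we get $\eta\|G\|=O_P(1)$, and then $(\kappa-z)G\to g_\kappa h$. Furthermore,

$$\eta^2\|\mathbf D^{1/2}\mathbf s\|^2\le2\eta^2\sum_j\frac{d_jb_j^2}{|d_j-z|^2}+\frac{2\eta^2\|G\|^2}n\sum_j\frac{d_j}{|d_j-z|^2}=O_P(N\eta)+o_P(1).$$

Here we used Lemma 6(a), and the fact that the first sum has $O_P(N)$ terms with $d_j>2\kappa$, each of them bounded. Since $\|\mathbf s\|_{\mathbf A}^2=\|G\|^2+\|\mathbf D^{1/2}\mathbf s\|^2$,

$$\frac{\|\mathbf s\|_{\mathbf A}^2}{|\langle h,\Phi^*\mathbf s\rangle|^2}=1+o_P(1)+O_P\big(L_nn^{(1-\alpha)/2}\big).\tag{S17}$$

It remains to approximate $\mathbf s$ in $\mathcal K_i$. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $\mathbf A$ above $\kappa/2$. By Weyl's inequality and (S1), $r\le\#\{d_j>\kappa/4\}+4/\kappa\le CN$ with high probability. Put

$$P(\lambda)=\lambda^m\prod_{l\le r}(\lambda-\lambda_l),\qquad m=\lceil(r+1)\log_2n\rceil.$$

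Since $\lambda_l/|z-\lambda_l|\le n$, we have $|P(\lambda)/P(z)|\le2^{-m}n^r\le1/n$ on the whole spectrum. The vector $\mathbf s'=(I-P(\mathbf A)/P(z))\mathbf s$ is a polynomial in $\mathbf A$ of degree $O(N\log n)$ applied to $\mathbf b$. So $\mathbf s'\in\mathcal K_i$ and $\|\mathbf s'-\mathbf s\|_{\mathbf A}\le\|\mathbf s\|_{\mathbf A}/n$.

For $\alpha>1$, (S13) and (S17) now give $\langle h,\mathcal C_ih\rangle\to1$. For $\alpha=1$, they give $1/\langle h,\mathcal C_ih\rangle=O_P(L_n)$. This holds however slowly $L_n$ diverges, so $1/\langle h,\mathcal C_ih\rangle=O_P(1)$. ∎

## C Proof of Proposition 4

Write $s_j$ for the entries of $\mathbf s_1$, and let $h_n=n^{-1}\sum_js_jk(\cdot,\mathbf x_j)$. For IterGP, set $\mathbf J_{\mathbf w}=\mathbf I$ and $\mathbf s_1=\mathbf y$. By (2),

$$k(\mathbf x,\mathbf x)-\hat k_1(\mathbf x,\mathbf x)=\frac{h_n(\mathbf x)^2}{\|h_n\|_{\mathcal H}^2+n^{-2}\sigma^2\mathbf s_1^\top\mathbf J_{\mathbf w}\mathbf s_1}.$$

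In each setting the $s_j$ are integrable, so $h_n\to T\bar s$ by the law of large numbers in $\mathcal H$.

Moreover, $\mathbf s_1^\top\mathbf J_{\mathbf w}\mathbf s_1\le C\sum_jY_j^2$, where $Y_j$ equals $1+y_j^2$, $|y_j|$ and $1$ in the three settings respectively. These variables are i.i.d. and integrable. Hence $\sum_jY_j^2\le(\max_jY_j)\sum_jY_j=o(n^2)$ almost surely, which proves (10). ∎
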